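\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Sy}{\mathcal{S}}
\newcommand{\prog}{\mathrm{prog}}
\newcommand{\lab}{\mathrm{label}}
\newcommand{\trim}{\mathrm{trim}}
\newcommand{\unloop}{\mathrm{unloop}}
\newcommand{\bypass}{\mathrm{bypass}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\why}[1]{\mbox{[{\small #1}]}}

\title{Certifying Progress of Probabilistic LTL Model Checking\\ with Few Stored States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a probabilistic model checker runs out of memory, the progress measure of Zhang and Van Breugel turns the transitions it has stored into a lower bound on the probability that the property holds. With room for $n$ transitions, the most it can report is the progress of the best search of size $n$.

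We show that essentially the same guarantee can be obtained without storing a search. Fix any LTL formula, and suppose that the length of a state, its number of transitions and the precision of their probabilities are at most $n$. We give a deterministic model checker that holds $O(\log^2 n)$ states and $O(\log^3 n)$ further bits, and runs in time $n^{O(\log^2 n)}$. If some search of $n$ transitions bounds the probability of a violation by $\varepsilon$, then it certifies the bound $(1+1/n)\varepsilon+2^{-n}$. The system may have exponentially many states, and the search is not given. For searches in which executions quickly terminate or leave, such as acyclic ones, we certify $(1+1/n)\varepsilon+n^{-d}$ with $O(\log d)$ states and $O(\log^2 n)$ bits in time $n^{O(\log d)}$, for $2\le d\le n$. From a theorem of Edmonds, Poon and Achlioptas we deduce that this last exponent is optimal, up to a constant factor, among low-memory model checkers that obtain states only by executing transitions.
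\end{abstract}

\section{Introduction}

On realistic randomized code, an explicit-state model checker usually fills its memory long before it has seen all states. Zhang and Van Breugel \cite{ZB11} showed that such a run still proves something. They assigned to the set of explored transitions, called a search, a number called its progress. If the progress is $1-\varepsilon$, then the code violates the property with probability at most $\varepsilon$, whatever the unexplored part looks like. Cormie-Bowins and Van Breugel \cite{CB12} showed how to compute this number for formulae of linear temporal logic (LTL) without negation, provided that no violation has been found.

In that work, and in later work on partial exploration \cite{BCC14,KM20}, the search is kept in memory. The amount of memory therefore limits the guarantee. We ask whether this limit is inherent. Can a model checker obtain the guarantee of the best search of $n$ transitions if it can store only a handful of states?

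The familiar ways to save memory do not achieve this. A search of $n$ transitions may contain exponentially many paths, so enumerating paths is too slow. Simulation gives statistical confidence rather than proof, and needs on the order of $1/\varepsilon$ runs. The classical small-space algorithms for graphs and Markov chains \cite{S70,BCP83} have a cost that depends on the whole system, which may be exponentially larger than the search. We cannot confine them to a good search, since we do not know one and have no room to write one down.

Nevertheless, the answer is positive. In the following summary the LTL formula is arbitrary but fixed. States have at most $n$ bits and at most $n$ transitions, whose probabilities have denominators at most $2^n$. Our contributions are
\begin{enumerate}
\item
a deterministic model checker that stores $O(\log^2 n)$ states and $O(\log^3 n)$ bits and runs in time $n^{O(\log^2 n)}$. It certifies that the probability of a violation is at most $(1+1/n)\varepsilon+2^{-n}$ whenever some search of $n$ transitions has progress $1-\varepsilon$ (Theorem~\ref{thm:general}). Nothing is assumed about termination or about the absence of violations.
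\item
a faster model checker for searches in which executions quickly terminate or leave (Definition~\ref{def:short}). For $2\le d\le n$, it certifies $(1+1/n)\varepsilon+n^{-d}$ with $O(\log d)$ states and $O(\log^2 n)$ bits in time $n^{O(\log d)}$ (Theorem~\ref{thm:short}). For fixed $d$ this is polynomial time with a constant number of stored states. Plain simulation needs about $n^d$ runs to resolve probabilities of order $n^{-d}$.
\item
a matching lower bound for the second algorithm. A model checker that obtains states only by executing transitions, and has polylogarithmic memory, needs time $n^{\Omega(\log d)-O(1)}$ for this task, even if it is randomized (Theorem~\ref{thm:lower}). We obtain this by a reduction from the lower bound of \cite{EPA99}.
\end{enumerate}

Both algorithms repeatedly replace the transitions of the system by longer and longer shortcuts, which are recomputed whenever they are needed. At each stage only the most probable shortcuts out of a state are kept. The main observation is that the damage this does to \emph{any} small search is a small fraction of the probability of leaving that search. The error is therefore relative. It does not accumulate along executions, even exponentially long ones.

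\section{Progress and Model Checkers}

We first recall the notions that we need from \cite{ZB11,CB12}. Logarithms are to base two.

A \emph{probabilistic transition system} (PTS) $\Sy$ has countable sets of states and transitions and an initial state $s_0$. Each transition has a source, a target and a positive probability, and the probabilities of the transitions leaving a state sum to one. Each state $s$ carries a set $\lab(s)$ of atomic propositions. An \emph{execution path} is an infinite sequence of consecutive transitions starting in $s_0$. It satisfies an LTL formula if the sequence of labels of its states does. For a finite prefix $e$, the cylinder $B^e_{\Sy}$ consists of the execution paths that start with $e$. The measure $\mu_{\Sy}$ gives it the product of the probabilities in $e$.

A \emph{search} of $\Sy$ is a finite set $T$ of its transitions. A PTS $\Sy'$ \emph{extends} $T$ if it has the same initial state with the same label, and contains the transitions of $T$ with the same probabilities, sources and targets, labelled as in $\Sy$.

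\begin{definition}
A prefix $e\in T^*$ is \emph{safe} for $\phi$ in $\Sy'$ if all paths in $B^e_{\Sy'}$ satisfy $\phi$. The \emph{progress} of $T$ is
\[
\prog_{\Sy}(T,\phi)=\inf_{\Sy'\text{ extends }T}\ \mu_{\Sy'}\Bigl(\bigcup\{\,B^e_{\Sy'}\mid e\in T^*\text{ is safe for $\phi$ in }\Sy'\,\}\Bigr).
\]
\end{definition}

Since $\Sy$ itself extends $T$, the progress is at most the probability that $\Sy$ satisfies $\phi$.

Next, we make precise what an explicit-state model checker may do and how its memory is counted.

\begin{definition}
A \emph{checker} is a deterministic Turing machine with a write-only output tape and a number of \emph{registers}. Each register holds a state of the PTS, initially $s_0$. In one step the checker can
\begin{itemize}
\item read a bit of the encoding of the state in a register, of its label, of its number of outgoing transitions, or of their probabilities,
\item copy one register to another, or
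\item \emph{execute} the $i$th transition of the state in a register, which replaces that state by the target of the transition.
\end{itemize}
There is no other way to write to a register. All other memory is counted in bits. The checker \emph{certifies} $p$ for $\phi$ if it outputs $p$ and $p\le\prog_{\Sy}(T',\phi)$, where $T'$ is the set of transitions it has executed.
\end{definition}

A certified number is thus a lower bound on the probability of $\phi$. The set $T'$ is not stored.

\begin{definition}
A PTS is \emph{$n$-bounded} if its states are bit strings of length at most $n$, each state has at most $n$ outgoing transitions, and each probability is given as a fraction with denominator at most $2^n$.
\end{definition}

As $n$ will be the size of an entire search, this restriction is mild.

\begin{example}
Consider states $s_0,\ldots,s_m$, all labelled $a$, and the formula $\square a$. From $s_i$ with $i<m$, two transitions of probability $(1-\alpha)/2$ lead to $s_{i+1}$, and one of probability $\alpha$ leads into a region of $2^m$ further states. The state $s_m$ has a self-loop of probability one. The $2m+1$ transitions among the $s_i$ have progress $(1-\alpha)^m$. This probability is spread over $2^m$ paths. To certify it quickly, a checker must notice that paths merge, and it must not explore the large region exhaustively.
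\end{example}

Our second algorithm competes with the following searches.

\begin{definition}\label{def:short}
A \emph{final loop} is a self-loop of probability one. A search $T$ is \emph{$n$-short} if, from every state, the probability that the next $n+1$ transitions all belong to $T$ and none is a final loop is at most $\frac12$.
\end{definition}

A search of at most $n$ transitions whose only cycles are final loops is $n$-short. By Markov's inequality, so is every search of a PTS that, from every state, reaches a final loop in at most $n/2$ expected steps.

From now on $\phi$ is a fixed LTL formula, $n\ge2$, and $\Sy$ is an $n$-bounded PTS. The constants hidden in $O(\cdot)$ and $\poly(\cdot)$ may depend on $\phi$.

\section{From Progress to Reachability}

In this section we replace $\Sy$ and $\phi$ by a Markov chain with a target. We construct one chain for each of the two algorithms.

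\begin{definition}
Let $V$ be a finite set of \emph{nodes} with two special elements $\top$ and $\bot$. The other nodes are called \emph{inner}. A \emph{kernel} is a stochastic matrix $R$ on $V$ in which $\top$ and $\bot$ are absorbing. We write $Rz(u)=\sum_vR(u,v)z(v)$ and $R(u,A)=\sum_{v\in A}R(u,v)$.
\end{definition}

Fix a deterministic parity automaton for $\phi$ with state set $Q$ \cite{VW94,Pi07}. Its letters are the sets of propositions occurring in $\phi$, and we restrict labels to those propositions. It accepts if the largest priority seen infinitely often is even. We write $q_0$ for its initial state and $q\cdot A$ for the successor of $q$ on the letter $A$.

A \emph{pair} $(s,q)$ consists of a state of $\Sy$ and a state of the automaton. A transition from $s$ to $s'$ leads from $(s,q)$ to $(s',q\cdot\lab(s'))$. The initial pair is $(s_0,q_0\cdot\lab(s_0))$. Let $k_0=(2n+1)|Q|$.

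\begin{definition}
Let $u=(s,q)$ be a pair.
\begin{itemize}
\item It is \emph{universal} if the automaton accepts every infinite word from $q$.
\item The set $U(u)$ consists of the pairs reachable from $u$ by a path all of whose pairs, including both ends, are not universal.
\item It is \emph{settled} if $|U(u)|\le k_0$ and no cycle in $U(u)$ has an odd largest priority.
\item It is \emph{done} if it is universal, or $s$ has a final loop and $\lab(s)^\omega$ is accepted from $q$.
\end{itemize}
\end{definition}

Every done pair is settled, and every infinite path from a settled pair is accepting.

\begin{definition}
The inner nodes of the kernel $P_1$ are the pairs. A settled pair moves to $\top$ with probability one. Every other pair follows the transitions of $\Sy$.

Let $L=(n+1)n^2$. The inner nodes of the kernel $P_2$ are the $(u,j)$ with $u$ a pair and $0\le j\le L$. If $u$ is done, then $(u,j)$ moves to $\top$. Otherwise, it moves to $\bot$ if $j=L$, and it follows the transitions of $\Sy$ and increments $j$ if $j<L$.

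The initial node $u_0$ is the initial pair, with $j=0$ in the case of $P_2$.
\end{definition}

For either kernel and a set $C$ of inner nodes, let $g_C(u)$ be the probability that the chain started in $u$ reaches $\top$ \emph{inside} $C$, that is, with all earlier nodes in $C$.

\begin{proposition}\label{prop:complete}
Let $T$ be a search with $|T|\le n$.
\begin{itemize}
\item[(a)] For $P_1$ there is a set $C$ with $|C|\le k_0$ and $\prog_{\Sy}(T,\phi)\le g_C(u_0)$.
\item[(b)] If $T$ is $n$-short, then for $P_2$ there is a set $C$ with $|C|\le k_0(L+1)$ and $\prog_{\Sy}(T,\phi)\le g_C(u_0)+2^{-n^2}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $S^T$ consist of $s_0$ and the sources and targets of $T$. Call $s\in S^T$ \emph{complete} if all its transitions are in $T$. We build an extension $\Sy'$ from $S^T$ and $T$ by adding one fresh state for each letter, labelled with that letter. Each incomplete state spreads its missing probability evenly over the fresh states, and each fresh state moves to a uniformly chosen fresh state. Below, safe means safe in $\Sy'$. A union of cylinders of prefixes in $T^*$ has the same measure in $\Sy$ and $\Sy'$.

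After an incomplete state, $\Sy'$ can produce every infinite word. Hence:
\begin{quote}
$(*)$ If $e$ is safe and the prefix $ee'\in T^*$ ends in a pair whose state is incomplete, then that pair is universal.
\end{quote}

(a) Take $C=S^T\times Q$. Let $e$ be safe and end in the pair $u$. By $(*)$ and induction on the distance from $u$, each pair of $U(u)$ is the end of some prefix $ee'\in T^*$ and has a complete state. So $U(u)\subseteq C$. Also, each infinite path from $u$ within $U(u)$ extends $e$ to an execution path of $\Sy'$, and is therefore accepting. Thus $u$ is settled. It follows that the paths with a safe prefix have measure at most $g_C(u_0)$.

(b) Take $C=S^T\times Q\times\{0,\ldots,L\}$. Since $T$ is $n$-short, outside a set of measure $2^{-n^2}$ every execution path of $\Sy'$ has, among its first $L$ transitions, one that is outside $T$ or is a final loop. Consider such a path with a safe prefix. Let $t$ be the first such transition and $u$ the pair at which it is taken. If $t\notin T$, then the safe prefix ends before $t$ and the source of $t$ is incomplete, so $u$ is universal by $(*)$. Otherwise $t$ is a final loop, and $u$ is done because the path satisfies $\phi$. In both cases the path has a prefix in $T^*$ of length less than $L$ that ends in a done pair. Such paths have measure at most $g_C(u_0)$.
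\end{proof}

Kernels are too large to be stored, and so are their entries. We represent them by procedures. A node occupies one register and $O(\log n)$ bits.

\begin{definition}
A \emph{row procedure} for a kernel $R$ lists, for a given inner node $u$, the nodes $v$ with $R(u,v)>0$, in a fixed order and without repetition. On request it returns the length of the list, loads its $i$th node $v$, or returns one bit of the numerator or denominator of $R(u,v)$.
\end{definition}

We use two facts throughout.

First, suppose that a procedure gives a list of $\poly(n)$ nodes, and that for each of them a procedure gives a further such list. A member of the union of these lists can be named by two indices and loaded by two calls. Two names can be compared by loading both nodes. By keeping only the first name of each node, we can list the union without repetition. This takes $O(1)$ additional registers, $O(\log n)$ additional bits and $\poly(n)$ calls.

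Second, iterated sums, iterated products, integer quotients and comparisons of binary integers are computable in logarithmic space \cite{HAB02}. A fixed composition of such operations on $\poly(n)$ fractions of $\poly(n)$ bits can therefore be evaluated bit by bit with $O(\log n)$ bits and $\poly(n)$ requests for input bits.

\begin{proposition}\label{prop:base}
The kernel $P_1$ has a row procedure that uses $O(\log n)$ registers, $O(\log^2n)$ bits and $n^{O(\log n)}$ steps. The kernel $P_2$ has one that uses $O(1)$ registers, $O(\log n)$ bits and $\poly(n)$ steps.
\end{proposition}

\begin{proof}
Only the test whether a pair $u$ is settled needs an argument. We use recursive doubling, as in \cite{S70,Po93}. Let $U_i^c(v)$ be the set of pairs reachable from $v$ by a path of length at most $2^i$ whose pairs are not universal and have priority at most $c$. Then $U_{i+1}^c(v)$ is the union of the $U_i^c(x)$ with $x\in U_i^c(v)$, so these sets can be listed recursively. For $v\in U(u)$ they are subsets of $U(u)$. Hence we may reject as soon as a list has more than $k_0$ members.

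Take $i=\lceil\log k_0\rceil$. With $c$ the largest priority, the computation of $U^c_i(u)$ rejects if $|U(u)|>k_0$, and lists $U(u)$ otherwise. In the latter case we test, for each $v\in U(u)$ of odd priority $c$ and each successor $x\in U(u)$ of $v$, whether $v\in U_i^c(x)$. The pair $u$ is settled exactly if this never happens. The recursion has depth $O(\log n)$.
\end{proof}

Within the same bounds, we let these procedures execute all transitions on which their answer rests. That is, for a request at the pair $u$ they execute all transitions leaving $u$ and, if the row leads to $\top$, all transitions leaving the pairs in $U(u)$.

A \emph{restriction} of a kernel is obtained by letting some inner nodes move to $\bot$ with probability one.

\begin{proposition}\label{prop:certify}
Let $P$ be $P_1$ or $P_2$. Suppose that a deterministic program accesses $P$ only by row requests and that, on every restriction $P'$ of $P$, it outputs at most the probability that $P'$ reaches $\top$ from $u_0$. Then the checker that runs the program on $P$ certifies its output.
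\end{proposition}

\begin{proof}
Let $p$ be the output and $T'$ the set of executed transitions. Let $P'$ be the restriction that redirects all rows that were never requested. The program behaves identically on $P$ and $P'$. So $p$ is at most the probability that $P'$ reaches $\top$. That probability is the total measure of disjoint cylinders of prefixes $e\in T'^*$, each ending in a settled pair $u$ for which all transitions leaving $U(u)$ are in $T'$.

Let $\Sy'$ extend $T'$. The cylinders have the same measures in $\Sy'$. The states occurring in $U(u)$ have no further transitions in $\Sy'$, since their probabilities already sum to one. A continuation of $e$ in $\Sy'$ therefore stays in $U(u)$ or meets a universal pair, and in both cases it is accepting. Hence each $e$ is safe in $\Sy'$, and $p\le\prog_{\Sy}(T',\phi)$.
\end{proof}

\section{Three Operations on Kernels}

Let $P$ be $P_1$ with $k=k_0$, or $P_2$ with $k=k_0(L+1)$, or a restriction of one of these. We will transform $P$ into a kernel $R$ and output $R(u_0,\top)$. We use the parameters
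\[
\beta=\frac1{16n^2},\qquad \tau=\frac{2^{-n^2-nk}}{k},\qquad K=k+\frac k\beta,\qquad b=\Bigl\lceil\log\frac{k+1}{\beta\tau}\Bigr\rceil .
\]
Note that $k$, $K$ and $b$ are $\poly(n)$.

We maintain two invariants. The first ensures that the output is not too large.

\begin{definition}
Let $f(u)$ be the probability that $P$ never reaches $\top$ from $u$. A kernel $R$ is \emph{sound} if $Rf\ge f$.
\end{definition}

The kernel $P$ is sound, since $Pf=f$. If $R$ is sound, then $f(u_0)\le Rf(u_0)\le1-R(u_0,\top)$. This is the inequality required by Proposition~\ref{prop:certify}.

The second invariant ensures that the output is not too small. It records the existence of a good small search and is used only in the analysis.

\begin{definition}
A \emph{profile} is a function $z:V\to[0,1]$ such that $z(\top)=0$, $z(\bot)=1$, and $z(u)<1$ for at most $k$ inner nodes $u$. It is a \emph{witness} for $R$ if $Rz(u)\le z(u)-\tau$ for every inner node $u$ with $z(u)<1$.
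\end{definition}

A witness satisfies $Rz\le z$ at all nodes.

\begin{proposition}\label{prop:witness}
For every set $C$ of at most $k$ inner nodes, $P$ has a witness $z$ such that $1-g_C\le z\le1-g_C+2^{-n^2}$ and $z(u)\ge\tau$ for all inner nodes $u$.
\end{proposition}

\begin{proof}
Removing from $C$ the nodes at which $g_C$ is zero does not change $g_C$. After that, each node of $C$ has a path to $\top$ of at most $k$ steps, each of probability at least $2^{-n}$. Let $\nu(u)$ be the expected number of steps until the chain started in $u$ is outside $C$. Then $\nu\le k2^{nk}$. Put $y=1-g_C+\tau\nu$. On $C$ we have $Py=y-\tau$ and $y\ge\tau$. Outside $C$ we have $y=1$, except that $y(\top)=0$. Let $z=\min(1,y)$. If $u$ is inner and $z(u)<1$, then $u\in C$ and $Pz(u)\le Py(u)=z(u)-\tau$.
\end{proof}

\begin{definition}
Let $R$ be a kernel and $F$ a set of inner nodes. The following kernels are defined by their rows at an inner node $u$.
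\begin{itemize}
\item In $\bypass_F(R)$, a step that lands in $F$ is followed by a second step. The row is the part of $R(u,\cdot)$ outside $F$ plus $\sum_{v\in F}R(u,v)R(v,\cdot)$.
\item In $\unloop(R)$, the entry $R(u,u)$ is removed and the other entries are divided by $1-R(u,u)$. If $R(u,u)=1$, then $u$ moves to $\bot$.
\item For $\trim(R)$, let $\rho$ be the $(K+1)$st largest of the entries $R(u,v)$ with $v$ inner, or zero if there are at most $K$ inner nodes. The entries at inner nodes that are at most $\rho$ are set to zero. The remaining entries at inner nodes, and the entry at $\top$, are rounded down to multiples of $2^{-b}$. All probability that has been removed goes to $\bot$.
\end{itemize}
\end{definition}

A row of $\trim(R)$ has at most $K+2$ nonzero entries, all multiples of $2^{-b}$. Trimming does not depend on any profile, but it affects each of them only slightly. We write $z^+=\min(1,(1+\beta)z)$. This is again a profile, and $z^+\ge z$.

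\begin{proposition}\label{prop:trim}
For every kernel $R$, profile $z$ and inner node $u$,
\[
\trim(R)\,z^+(u)\le(1+\beta)\,Rz(u)+\beta\tau .
\]
\end{proposition}

\begin{proof}
Let $R'=\trim(R)$, $C=\{v\mid z(v)<1\}$ and $o=R(u,V\setminus C)$. If $\rho>0$, then at least $K+1-k$ inner nodes outside $C$ have an entry of at least $\rho$. Hence $k\rho\le\beta o$. The probability removed from $C$ is at most $k\rho+(k+1)2^{-b}\le\beta o+\beta\tau$. Therefore,
\begin{align*}
R'z^+(u)&\le(1+\beta)\sum_{v\in C}R(u,v)z(v)+R'(u,V\setminus C)&&\why{$R'(u,v)\le R(u,v)$ on $C$}\\
&\le(1+\beta)\sum_{v\in C}R(u,v)z(v)+(1+\beta)o+\beta\tau\\
&=(1+\beta)Rz(u)+\beta\tau&&\why{$z=1$ outside $C$}.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:preserve}
All three operations preserve soundness. If $z$ is a witness for $R$, then $z$ is a witness for $\bypass_F(R)$ and for $\unloop(R)$, and $z^+$ is a witness for $\trim(R)$.
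\end{proposition}

\begin{proof}
For $v\in F$, bypassing replaces $f(v)$ in the sum $Rf(u)$ by $Rf(v)\ge f(v)$. It replaces $z(v)$ in the sum $Rz(u)$ by $Rz(v)\le z(v)$.

Let $R'=\unloop(R)$. If $R(u,u)<1$, then every function $y$ satisfies
\[
R'y(u)-y(u)=\frac{Ry(u)-y(u)}{1-R(u,u)},
\]
which gives both claims at $u$. If $R(u,u)=1$, then $R'f(u)=1$. Moreover $Rz(u)=z(u)$, so $z(u)=1$ and the witness condition does not apply to $u$.

Trimming moves probability to $\bot$, where $f$ is maximal, so it preserves soundness. If $u$ is inner and $z^+(u)<1$, then by Proposition~\ref{prop:trim},
\[
\trim(R)\,z^+(u)\le(1+\beta)(z(u)-\tau)+\beta\tau=z^+(u)-\tau.\qedhere
\]
\end{proof}

So we pay the factor $1+\beta$ once for each trimming, regardless of how often an execution uses a trimmed row.

\begin{proposition}\label{prop:cost}
Suppose that the rows of $R$ have $\poly(n)$ nonzero entries of $\poly(n)$ bits. Then the result of each operation has a row procedure that uses $O(1)$ registers and $O(\log n)$ bits of its own. It takes $\poly(n)$ steps, where a call to the row procedure of $R$ or to a membership test for $F$ counts as one step.
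\end{proposition}

\begin{proof}
A node in the new row of $u$ is $\bot$, or occurs in the old row of $u$, or occurs in the old row of one of those nodes. Its entry is obtained from these rows by a fixed composition of the arithmetic operations listed before Proposition~\ref{prop:base}. Hence the two facts stated there apply.
\end{proof}

\section{An Algorithm to Certify Progress}

In this section $P$ is $P_1$ or a restriction of it. We call an inner node $v$ \emph{gone} from $R$ if $R(u,v)=0$ for all $u$. Its own row remains defined. A node that is gone stays gone under each of the three operations. Our plan is to make all nodes of the unknown set $C$ of Proposition~\ref{prop:complete} disappear, a constant fraction in each round.

Encode the inner nodes injectively as bit strings $x_0\ldots x_{l-1}$ with $l=O(n)$. Take the least $m$ with $2^m\ge8l$. For $\zeta_0,\zeta_1,\zeta_2$ in the field with $2^m$ elements, let $h(x)$ be the first three bits of $\zeta_0+\zeta_1\sum_ix_i\zeta_2^i$. We say that $h$ \emph{marks} the node $x$ if these bits are zero. Each such hash function is described by $O(\log n)$ bits.

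\begin{definition}
Let $R$ be a kernel in which no inner node has a self-loop. The set $F(R,h)$ consists of the marked inner nodes from which $R$ moves to a marked inner node with probability at most $\frac12$. A \emph{round} with $h$ fixes $F=F(R,h)$ and then
\begin{enumerate}
\item applies $\bypass_F$ followed by $\trim$, $r=\lceil\log b\rceil+2$ times, and
\item applies $\unloop$ followed by $\trim$.
\end{enumerate}
\end{definition}

After a round, again no inner node has a self-loop.

\begin{proposition}\label{prop:gone}
After a round, all nodes of $F$ are gone.
\end{proposition}

\begin{proof}
Let $R^{(i)}$ be the kernel after $i$ repetitions of the first item, and let $m_i$ be the largest $R^{(i)}(v,F)$ with $v\in F$. For every inner node $u$ we have $R^{(i+1)}(u,F)\le R^{(i)}(u,F)\,m_i$. Since $m_0\le\frac12$, it follows that $m_i\le2^{-2^i}$. So $R^{(r)}(u,F)\le m_{r-1}\le2^{-2b}$. As the entries of $R^{(r)}$ are multiples of $2^{-b}$, we get $R^{(r)}(u,F)=0$.
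\end{proof}

\begin{proposition}\label{prop:hash}
Let $R$ be a kernel in which no inner node has a self-loop, and let $A$ be a set of inner nodes. Then $|A\cap F(R,h)|\ge|A|/16$ for some $h$.
\end{proposition}

\begin{proof}
Choose $\zeta_0,\zeta_1,\zeta_2$ uniformly. A node $u$ is marked with probability $\frac18$, and this event is independent of $(\zeta_1,\zeta_2)$. Condition on it, and let $v\ne u$. The polynomials of $u$ and $v$ agree at $\zeta_2$ with probability at most $l/2^m\le\frac18$. If they do not agree, then $v$ is marked with probability $\frac18$. So $v$ is marked with conditional probability at most $\frac14$. Since $R(u,u)=0$, the probability of moving from $u$ to a marked node has conditional expectation at most $\frac14$. By Markov's inequality, $u\in F(R,h)$ with probability at least $\frac18\cdot\frac12$. Summing over $u\in A$ gives the claim.
\end{proof}

We can now prove our main result.

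\begin{theorem}\label{thm:general}
For every LTL formula $\phi$ there is a checker with the following property. Given $n\ge2$ and an $n$-bounded PTS $\Sy$, it uses $O(\log^2n)$ registers, $O(\log^3n)$ bits and $n^{O(\log^2n)}$ steps, and certifies a number $p$ for $\phi$ such that
\[
1-p\le\Bigl(1+\frac1n\Bigr)\bigl(1-\prog_{\Sy}(T,\phi)\bigr)+2^{-n}
\]
for every search $T$ of $\Sy$ with at most $n$ transitions.
\end{theorem}

\begin{proof}
Let $J=\lfloor16\ln k\rfloor+1$. For a sequence $\bar h$ of $J$ hash functions, let $R_{\bar h}$ be obtained from $\trim(\unloop(P_1))$ by the corresponding $J$ rounds. The checker outputs
\[
p=\max_{\bar h}R_{\bar h}(u_0,\top).
\]
The number of trimmings in $R_{\bar h}$ is $I=1+J(r+1)=O(\log^2n)$. We may assume that $I\le8n$. Otherwise $n$ is below a constant depending on $\phi$, and we replace $n$ by that constant, which only strengthens the conclusion.

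By Proposition~\ref{prop:preserve} each $R_{\bar h}$ is sound, and the same holds if we start from a restriction of $P_1$. Hence $p$ is certified, by Proposition~\ref{prop:certify}.

Let $|T|\le n$. Take $C$ from Proposition~\ref{prop:complete}(a) and its witness $z$ from Proposition~\ref{prop:witness}. By Propositions~\ref{prop:gone} and~\ref{prop:hash}, we can choose the hash functions one by one so that each round removes at least a sixteenth of the nodes of $C$ that are not yet gone. Since $k(15/16)^J<1$, all of $C$ is gone from the resulting kernel $R=R_{\bar h}$. By Proposition~\ref{prop:preserve}, $R$ has a witness $z'$ with $z\le z'\le(1+\beta)^Iz$. In particular $z'=1$ outside $C\cup\{\top\}$. Therefore,
\begin{align*}
1-p&\le1-R(u_0,\top)\\
&=Rz'(u_0)&&\why{$C$ is gone}\\
&\le(1+\beta)^Iz(u_0)&&\why{$z'$ is a witness}\\
&\le(1+\beta)^I\bigl(1-\prog_{\Sy}(T,\phi)+2^{-n^2}\bigr)&&\why{Propositions~\ref{prop:complete} and~\ref{prop:witness}}.
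\end{align*}
The stated bound follows, because $(1+\beta)^I\le e^{1/(2n)}\le1+1/n$.

It remains to count the resources. The kernel $R_{\bar h}$ is the result of $2I$ operations. Since every second one is a trimming, one polynomial bounds the sizes of the rows at all stages. Membership in the set $F$ of a round is tested with $O(1)$ registers, $O(\log n)$ bits and $\poly(n)$ calls to the row procedure of the kernel with which the round started. By Proposition~\ref{prop:cost}, a request to $R_{\bar h}$ thus unfolds into a recursion of depth $O(\log^2n)$. Each level holds $O(1)$ registers and $O(\log n)$ bits and makes $\poly(n)$ calls. At the bottom is the procedure of Proposition~\ref{prop:base}. Finally, there are $n^{O(\log n)}$ sequences $\bar h$. The checker stores the current sequence and the best one so far, and compares their values bit by bit.
\end{proof}

\section{An Algorithm to Efficiently Certify the Progress of Short Searches}

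In this section $P$ is $P_2$ or a restriction of it. Every path of $P$ visits at most $\ell=L+1$ inner nodes, none of them twice, and then stays in $\top$ or $\bot$. Repeated squaring of $P$ would need $\log\ell$ levels of recursion. Instead we construct, in polynomial time, a kernel that carries almost all of the relevant probability to $\top$ in a single step. Then $\log d$ squarings suffice.

Fix an inner node $u$. For a set $M$ of inner nodes containing $u$, let $\pi_M(x)$ be the probability that the chain started in $u$ reaches $x$ with all earlier nodes in $M$. For $v\notin M$ we have
\begin{equation}\label{eq:exit}
\pi_M(v)=\sum_{x\in M}\pi_M(x)P(x,v),
\end{equation}
and these numbers form the distribution of the first node outside $M$.

\begin{definition}
A \emph{sampler} is a string of $O(\log^2n)$ bits that describes a family of $\poly(n)$ paths of $P$ from $u$. Each path can be followed with $O(1)$ registers, $O(\log n)$ further bits and $\poly(n)$ steps. The sampler is \emph{$\eta$-accurate} for $M$ if, for each $x\in M$, the fraction of its paths that reach $x$ with all earlier nodes in $M$ differs from $\pi_M(x)$ by at most $\eta$.
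\end{definition}

The next proposition is Nisan's construction \cite{N92,N94}, stated for our setting. We include the argument because we need the paths themselves and not only the estimates.

\begin{proposition}\label{prop:nisan}
Let $M\ni u$ be a set of $\poly(n)$ inner nodes, given by a procedure that lists it, and let $1/\eta$ be an integer of size $\poly(n)$. An $\eta$-accurate sampler for $M$ can be found with $O(1)$ registers, $O(\log^2n)$ bits, and $\poly(n)$ steps and calls to that procedure.
\end{proposition}

\begin{proof}
Let $2^j$ be the least power of two that is at least $\ell$. We fix $m$ below. A letter $y\in\{0,\ldots,2^m-1\}$ selects, in a row of $P$, the first node at which the cumulative probability exceeds $y/2^m$. A word of $2^j$ letters thus determines a path from $u$. For a uniformly chosen word, the law of this path is within $2^jn2^{-m}$ of the true law in total variation.

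Consider the deterministic automaton with states $(x,v)$, where $x\in M$ and $v\in M\cup\{\mathit{out}\}$. If $v$ is $x$ or $\mathit{out}$, the state does not change. Otherwise $v$ moves to the node selected by the letter, or to $\mathit{out}$ if that node is not in $M$. A word leads from $(x,u)$ to $(x,x)$ exactly if its path reaches $x$ with all earlier nodes in $M$. The automaton has $W=\poly(n)$ states, which we name by indices into the list of $M$.

For affine maps $h_1,\ldots,h_j$ on the field with $2^m$ elements, put $G_0(y)=y$ and $G_i(y)=G_{i-1}(y)\,G_{i-1}(h_i(y))$. Let $Z_i(a,a')$ be the fraction of $y$ for which the word $G_i(y)$ leads from $a$ to $a'$. For sets $X$ and $Y$ of letters and a random affine map $h$, the fraction of $y$ with $y\in X$ and $h(y)\in Y$ has mean $|X||Y|/4^m$. By pairwise independence its variance is at most $2^{-m}$.

Put $\xi=\eta/(2^{j+1}W^2)$, and choose $m=O(\log n)$ such that $2^m>W^3/\xi^2$ and $2^jn2^{-m}\le\eta/2$. For each triple $a,a',a''$ of states, let $X$ and $Y$ be the sets of $y$ for which $G_{i-1}(y)$ leads from $a$ to $a'$ and from $a'$ to $a''$, respectively. By Chebyshev's inequality and a union bound, some $h_i$ brings the above fraction within $\xi$ of its mean for all triples. We find such maps $h_1,\ldots,h_j$ one after another by exhaustive search. This takes polynomial time, since each letter of $G_i(y)$ is obtained from $y$ by at most $i$ maps.

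In the maximum row sum norm, $\|Z_i-Z_{i-1}^2\|\le W^2\xi$. By induction, $\|Z_j-Z_0^{2^j}\|\le(2^j-1)W^2\xi\le\eta/2$. Hence $h_1,\ldots,h_j$ is an $\eta$-accurate sampler, whose paths are those of the $2^m$ words $G_j(y)$.
\end{proof}

To apply this proposition we need a small set $M$ that contains the relevant nodes, but we cannot store such a set. We therefore use one sampler to represent the set for which the next sampler is computed. Let $\theta=\beta/(4k\ell)$.

\begin{proposition}\label{prop:heavy}
With $O(1)$ registers, $O(\log^2n)$ bits and $\poly(n)$ steps, we can list a set $H\ni u$ of at most $\ell/\theta$ inner nodes such that
\begin{itemize}
\item[(a)] the chain started in $u$ visits each $x\in H$ with probability at least $\theta/2$, and
\item[(b)] $\pi_H(\top)\ge g_C(u)-\beta/2$ for every set $C$ of at most $k$ inner nodes.
\end{itemize}
\end{proposition}

\begin{proof}
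Let $M_1=\{u\}$. Given $M_i$, let $M_i'$ consist of $M_i$ and its inner successors. Compute a $\theta/2$-accurate sampler for $M_i'$. Let $M_{i+1}$ be the set of all inner nodes that lie on at least a fraction $\theta$ of its paths. Then $u\in M_{i+1}$ and $|M_{i+1}|\le\ell/\theta$.

The set $M_{i+1}$ can be listed from the new sampler alone, by naming a node by a path and a position on it. So the previous sampler can be erased. Since $|M_i'|\le(n+1)\ell/\theta$ for all $i$, the cost of an iteration is bounded by a polynomial that does not depend on $i$.

Finally, compute a $\theta/2$-accurate sampler for $M=M_\ell$. Let $H$ consist of those $x\in M$ for which its estimate of $\pi_M(x)$ is at least $\theta$. Then $u\in H$ and (a) holds. The set $H$ can be listed from the last two samplers.

For (b), call a path from $u$ \emph{good} if it reaches $\top$ inside $C$. Let $a_i$ be the probability that the path is good and that one of its first $i$ inner nodes is outside $M_i$. Then $a_1=0$. Consider a path counted by $a_{i+1}$ but not by $a_i$. Its first $i+1$ inner nodes, or all of them if there are fewer, lie in $M_i'$. One of them, say $x\in C$, is not in $M_{i+1}$. The path is counted by $\pi_{M_i'}(x)$, and this number is less than $2\theta$ by the accuracy of the sampler. Hence $a_{i+1}\le a_i+2\theta k$.

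In the same way, the good paths that stay in $M$ but not in $H$ have probability at most $2\theta k$. Altogether, the good paths that do not stay in $H$ have probability at most $2\theta k\ell=\beta/2$.
\end{proof}

Next we jump from $u$ to the first node outside $H$. A sampler has additive error $1/\poly(n)$, which may far exceed the probability of a violation. Property (a) is what turns this error into a relative one.

\begin{proposition}\label{prop:jump}
There is a sound kernel $R_0$, whose rows have $\poly(n)$ nonzero entries of $\poly(n)$ bits, with a row procedure that uses $O(1)$ registers, $O(\log^2n)$ bits and $\poly(n)$ steps. For every set $C$ of at most $k$ inner nodes, with $z$ as in Proposition~\ref{prop:witness}, and every inner node $u$,
\[
R_0z(u)\le(1+2\beta)z(u)\qquad\text{and}\qquad1-R_0(u,\top)\le z(u)+\beta .
\]
\end{proposition}

\begin{proof}
Take the set $H$ for $u$ from Proposition~\ref{prop:heavy}, and an $\eta$-accurate sampler for $H$ with $\eta=\beta\theta^2/(4\ell)$. Adding $\eta$ to its estimates gives numbers $\hat\pi(x)$ with $\pi_H(x)\le\hat\pi(x)\le\pi_H(x)+2\eta$ for $x\in H$. For $v\notin H\cup\{\top\}$ put
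\[
w(v)=\sum_{x\in H}\hat\pi(x)P(x,v),
\]
and let $X$ be the sum of these numbers. If $X\le1$, the row of $u$ has the entries $w(v)$ and the entry $1-X$ at $\top$. If $X>1$, then $u$ moves to $\bot$. The bounds on the resources follow from Propositions~\ref{prop:nisan} and~\ref{prop:heavy}.

By (\ref{eq:exit}), $w(v)\ge\pi_H(v)$. Since $Pf=f$ and $f(\top)=0$, we have $f(u)=\sum_{v\notin H}\pi_H(v)f(v)\le\sum_vw(v)f(v)$. So $R_0f(u)\ge f(u)$ if $X\le1$. If $X>1$, then $R_0f(u)=1$. Hence $R_0$ is sound.

Since $Pz\le z$, the values of $z$ along the chain form a nonnegative supermartingale. Stopping it at the first node outside $H$ gives $\sum_{v\notin H}\pi_H(v)z(v)\le z(u)$. Stopping it at a node $x\in H$ and using Proposition~\ref{prop:heavy}(a) gives $z(x)\le2z(u)/\theta$. Therefore,
\begin{align*}
\sum_vw(v)z(v)&\le z(u)+2\eta\sum_{x\in H}Pz(x)&&\why{(\ref{eq:exit})}\\
&\le z(u)+2\eta\cdot\frac\ell\theta\cdot\frac{2z(u)}\theta&&\why{$Pz\le z$ and $|H|\le\ell/\theta$}\\
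&=(1+\beta)z(u).
\end{align*}
Moreover, by (\ref{eq:exit}) and Proposition~\ref{prop:heavy}(b),
\[
X\le1-\pi_H(\top)+2\eta|H|\le1-g_C(u)+\beta\le z(u)+\beta .
\]
This proves both inequalities if $X\le1$. If $X>1$, then $z(u)>1-\beta$. In that case both right-hand sides are at least one.
\end{proof}

\begin{theorem}\label{thm:short}
For every LTL formula $\phi$ there is a checker with the following property. Given integers $2\le d\le n$ and an $n$-bounded PTS $\Sy$, it uses $O(\log d)$ registers, $O(\log^2n)$ bits and $n^{O(\log d)}$ steps, and certifies a number $p$ for $\phi$ such that
\[
1-p\le\Bigl(1+\frac1n\Bigr)\bigl(1-\prog_{\Sy}(T,\phi)\bigr)+n^{-d}
\]
for every $n$-short search $T$ of $\Sy$ with at most $n$ transitions.
\end{theorem}

\begin{proof}
Let $R_{i+1}=\trim(R_i^2)$. Note that squaring is $\bypass_F$ with $F$ the set of all inner nodes. The checker outputs $p=R_j(u_0,\top)$ for $j=\lceil\log d\rceil$. This number is certified by Propositions~\ref{prop:jump}, \ref{prop:preserve} and~\ref{prop:certify}. By Proposition~\ref{prop:cost}, the recursion has $O(\log d)$ levels, each with $O(1)$ registers, $O(\log n)$ bits and $\poly(n)$ calls. At most one call to $R_0$ is active at a time. This gives the bounds on the resources.

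Let $T$ be $n$-short with $|T|\le n$. Take $C$ from Proposition~\ref{prop:complete}(b) and $z$ from Proposition~\ref{prop:witness}. Let $\chi$ be the indicator function of $V\setminus\{\top\}$, so that $R\chi(u)=1-R(u,\top)$. Put $\lambda_i=(1+2\beta)^{2^{i+1}-1}$ and $\delta_i=\beta^{2^i}$. We show by induction that
\[
R_iz\le\lambda_iz\qquad\text{and}\qquad R_i\chi\le\lambda_iz+\delta_i\chi .
\]
Both are trivial at $\top$ and $\bot$. For $i=0$ they follow from Proposition~\ref{prop:jump}. Assume them for $i$. At inner nodes, $R_i^2z\le\lambda_i^2z$ and
\[
R_i^2\chi\le\lambda_iR_iz+\delta_iR_i\chi\le\lambda_i^2z+\delta_i\lambda_iz+\delta_i^2\le(1+\beta)\lambda_i^2z+\delta_{i+1}.
\]
At inner nodes we also have $2^{-b}\le\beta\tau\le\beta z$. Using $\lambda_{i+1}=(1+2\beta)\lambda_i^2$, we get
\begin{align*}
R_{i+1}z&\le(1+\beta)\lambda_i^2z+\beta\tau\le\lambda_{i+1}z&&\why{Proposition~\ref{prop:trim} and $z\le z^+$}\\
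R_{i+1}\chi&\le R_i^2\chi+2^{-b}\le\lambda_{i+1}z+\delta_{i+1}&&\why{the entry at $\top$ is only rounded}.
\end{align*}
This completes the induction.

Since $2^{j+1}<4n$, we have $\lambda_j\le e^{8n\beta}\le1+1/n$. Also $\delta_j\le\beta^d\le n^{-d}/4$ and $z(u_0)\le1-\prog_{\Sy}(T,\phi)+2\cdot2^{-n^2}$. Hence
\[
1-p\le\Bigl(1+\frac1n\Bigr)\bigl(1-\prog_{\Sy}(T,\phi)\bigr)+3\cdot2^{-n^2}+\frac{n^{-d}}4 .
\]
The theorem follows, because $2^{-n^2}\le n^{-n}/4\le n^{-d}/4$.
\end{proof}

\section{A Lower Bound on the Time to Certify Progress}

In this section we show that the exponent in Theorem~\ref{thm:short} has to grow like $\log d$, already for invariants.

We use the node-named jumping automata for graphs (NNJAGs) of Poon \cite{Po93}. An NNJAG for directed graphs on the vertices $1,\ldots,N$ has a finite control, which may depend arbitrarily on $N$, and pebbles that start on a source vertex. It sees the names of the vertices under its pebbles. In one move it walks a pebble along an outgoing edge or jumps a pebble to another pebble. Its space is the logarithm of the number of control states plus $\log N$ for each pebble. Edmonds, Poon and Achlioptas \cite{EPA99} proved the following.

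\begin{theorem}\label{thm:epa}
For every $\gamma>0$, an NNJAG that decides in space $O(N^{1-\gamma})$ whether a target vertex is reachable from the source needs $2^{\Omega(\log^2N)}$ moves in the worst case.
\end{theorem}

A checker that resolves probabilities of order $n^{-d}$ has to find violations at distance $d$. By nesting copies of it, we can find vertices at any distance.

\begin{theorem}\label{thm:lower}
For every $0<c<1$ there is a $c'>0$ such that the following holds for all sufficiently large $N$ and all $2\le d\le N$. Let $n=(N+1)^2$. Consider the $n$-bounded PTSs with $N+1$ states whose transitions together form an $n$-short search of size at most $n$. Suppose that a checker, which may toss coins, distinguishes with probability at least $\frac23$ between such PTSs in which
\begin{itemize}
\item every state satisfies $a$, and those in which
\item $\square a$ is violated with probability greater than $n^{-d}$.
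\end{itemize}
If it uses at most $N^{1-c}$ registers and $N^{1-c}$ bits, its finite control included, then it takes at least $N^{c'\log d-4}$ steps in the worst case.
\end{theorem}

\begin{proof}
Let $\sigma$ be the worst-case number of steps. Taking $c'\le1$, we may assume that $\sigma\le N^{\log N}$.

For a reflexive relation $E$ on $\{1,\ldots,N\}$ and two vertices $x$ and $y$, we define a PTS $\Sy(E,x,y)$. Its states are $0,\ldots,N$, and $x$ is initial. The state $0$ has a final loop. Every other state $v$ moves to $0$ with probability $\frac12$. For each $i\in\{1,\ldots,N\}$ it also has a transition of probability $1/(2N)$, which leads to $i$ if $(v,i)\in E$ and back to $v$ otherwise. All states except $y$ satisfy $a$. This PTS is of the kind considered in the theorem.

Suppose that $(x,y)\in E^d$. Then $\square a$ is violated with probability at least $(2N)^{-d}>n^{-d}$. Until $y$ appears in a register, the checker behaves as it would if $y$ satisfied $a$. So $y$ appears in a register with probability at least $\frac13$. There are at most $2^{N^2}N^2$ triples $(E,x,y)$, and $2^{N^2}N^2(2/3)^{4N^2}<1$. Hence we can fix $4N^2$ sequences of coin tosses such that, whenever $(x,y)\in E^d$, one of them makes $y$ appear.

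Now let $G$ be a directed graph on $\{1,\ldots,N\}$. We define deterministic procedures $\mathit{Move}_i$ for an NNJAG. Given a pebble on $x$ and the name of a vertex $y$, such a procedure either fails or places a pebble on $y$. Let $E_i$ be the set of pairs $(x,y)$ for which it succeeds. The procedure $\mathit{Move}_0$ succeeds if $x=y$ and otherwise tries the edges leaving $x$.

The procedure $\mathit{Move}_{i+1}$ simulates the checker on $\Sy(E_i,x,y)$, once for each of the fixed coin sequences, and succeeds as soon as $y$ appears. A register holding $v\ne0$ is represented by a pebble on $v$, and one holding $0$ by a flag. A transition of probability $1/(2N)$ is executed by a call to $\mathit{Move}_i$. Everything that the checker can read is determined by the names of the vertices. The coin sequences are built into the transition function of the NNJAG, and counters of $O(\log^2N)$ bits keep the position in them.

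Each $E_i$ is reflexive and contained in the reachability relation of $G$, and $E_{i+1}\supseteq E_i^d$. So for $i=\lceil\log N/\log d\rceil$, the procedure $\mathit{Move}_i$ decides reachability. It has $O(\log N)$ levels, each taking space $O(N^{1-c}\log N)$. Its total space is therefore $O(N^{1-c/2})$. For large $N$, each level multiplies the number of moves by at most $N^4\sigma$. The total number of moves is at most
\[
(N^4\sigma)^{i+1}\le(N^4\sigma)^{3\log N/\log d}.
\]
By Theorem~\ref{thm:epa}, this is $2^{\Omega(\log^2N)}$. Hence $N^4\sigma\ge N^{c'\log d}$ for a suitable $c'>0$.
\end{proof}

Any checker with the guarantee of Theorem~\ref{thm:short} for $\square a$ makes this distinction. In the first case the set of all transitions has progress one, so $1-p\le n^{-d}$. In the second case $1-p>n^{-d}$, because $p$ is certified. Thus the exponent $O(\log d)$ is optimal up to a constant factor. For $N<d\le n$ this follows from the case $d=N$. Since $2^{-n}\le n^{-N}$, the same case shows that the guarantee of Theorem~\ref{thm:general} requires time $n^{\Omega(\log n)}$ when memory is polylogarithmic.

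\section{Conclusion}

The progress measure is due to Zhang and Van Breugel \cite{ZB11}, and we have followed its presentation in \cite{CB12}. Sending unexplored probability to a sink also comes from those papers. K\v{r}et\'insk\'y and Meggendorfer \cite{KM20}, building on \cite{BCC14}, study small sets of states that are rarely left, which they call cores, and find them heuristically. Ahmadi et al.\ \cite{ACG22} show that deciding whether a Markov chain has a core of a given size is NP-complete. This does not conflict with our results, as our checkers execute more than $n$ transitions and never produce a small search. Hahn and Hartmanns \cite{HH20} save memory by eliminating states during the exploration. Statistical model checking (see, for example, \cite{BHM24}) needs little memory but may err. We know of no earlier method that provably matches the best search of $n$ transitions while storing polylogarithmically many states.

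Several of our tools come from other areas. For Markov chains that are given explicitly, hitting probabilities can be computed in small space \cite{BCP83}. Ahmadinejad et al.\ \cite{AKM20}, extending a result of Hoza and Zuckerman \cite{HZ18}, estimate random walks to high precision by amplifying a rough estimate. Their space bounds depend doubly logarithmically on the error, and the outline of Theorem~\ref{thm:short} follows theirs. A recent preprint \cite{O26} announces that $\mathsf L=\mathsf{BPL}$; we do not use it. These results are measured against the size of the whole chain, whose states can be enumerated. Eliminating a randomly chosen and pruned set of nodes is a technique from Laplacian solvers \cite{CKK18}. Truncated random walks appear in \cite{ST13}, and the counting step in Proposition~\ref{prop:trim} resembles tail bounds for heavy hitters \cite{BICS10}. Naming states by the pseudorandom strings that reach them is related to an idea of Cheng and Hoza \cite{CH20}. Our additions are the witness that survives trimming and the removal of self-loops, the iterated samplers of Proposition~\ref{prop:heavy}, and the relative error bound of Proposition~\ref{prop:jump}.

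Memory therefore need not limit the progress that can be certified, provided that one is willing to spend time. Our polynomials have large degree, and we do not claim that the algorithms are practical as they stand. The formula enters through a deterministic automaton, which may be doubly exponential in its size. For short searches we have determined the exponent of the running time up to a constant factor. For arbitrary searches a gap remains between $n^{\Omega(\log n)}$ and $n^{O(\log^2n)}$, and we leave it open.

\end{document}
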